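# DTL: Duel-and-Tilt Learning for Minimax Regret with Ranking Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning when the learner never sees a utility and observes only a Plackett–Luce ranking generated by the current utilities. Liu et al. (2026) showed that an unrestricted adversary forces linear regret. For utility sequences of path length $P$, they bounded the additional regret by $\tilde O(P^{1/3}T^{2/3})$ with full rankings and by $\tilde O(P^{1/5}T^{4/5})$ with bandit rankings.

We determine the minimax rates. With $n$ actions, a fixed temperature and an oblivious adversary, they are $\Theta(\sqrt{T\ln n}+P)$ and $\Theta(\sqrt{nT}+P)$, respectively. For full rankings we also determine the rate, up to logarithms, at every temperature $\tau$ and every bound $\delta$ on the change per round. It is $\min\{T,\ 1+\tau\sqrt T+P\min(1,\delta^2/\tau^2)\}$. A slow drift of $\delta$ therefore costs order $\delta^3$ per round, where the earlier bound gives $\delta^{1/3}$. We also prove bounds that are linear in $P$ against adaptive adversaries.

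## 1 Introduction

No-regret algorithms usually require numerical feedback. People often find it easier to order a few options than to score them, and their tastes change over time. This suggests a model in which performance is measured in hidden, time-varying utilities while the feedback is a noisy ranking.

Liu et al. (2026) formalized this model. They showed that rankings of instantaneous utilities do not permit sublinear regret in general, but do when the path length $P$ of the utilities is sublinear. Their bounds are at least $T^{2/3}$ even when $P=1$. This leaves the following question.

> *What is the minimax regret under ranking feedback, as a function of how much the utilities move?*

A natural approach is to estimate the current utilities from a sliding window and pass them to a standard learner. Its analysis pays the absolute estimation error in every round, which leads to $P^{1/3}T^{2/3}$. Our algorithm, *Duel-and-Tilt Learning* (DTL), never needs an accurate estimate of the current utilities.

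*First*, DTL works in blocks of constant length. It estimates the total utility of an action over the block, relative to a random reference action. The estimate is noisy, but the effect of utility changes on its mean cancels to first order.

*Second*, DTL pays for the remaining bias by earning extra utility. At the end of each block it tilts its play toward the recent winner of a duel. When the utility gap is large compared with its movement, this gain covers the bias. When the gap is small, so is the bias.

*Third*, a standard experts or bandit algorithm chooses both the action and the strength of the tilt. Against an oblivious adversary, DTL thus needs no knowledge of how much the utilities move.

The table compares the bounds for a fixed temperature and a fixed number of proposals per round. The earlier bounds are shown without their dependence on $n$.

| Feedback | Adversary | Liu et al. (2026) | This paper |
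|---|---|---|---|
| Full | oblivious or adaptive | $\tilde O(\sqrt T+P^{1/3}T^{2/3})$ | $\Theta(\sqrt{T\ln n}+P)$ |
| Bandit | oblivious | $\tilde O(\sqrt T+P^{1/5}T^{4/5})$ | $\Theta(\sqrt{nT}+P)$ |
| Bandit | adaptive | $\tilde O(\sqrt T+P^{1/5}T^{4/5})$ | $\tilde O(\sqrt{nT}+nP)$ |

If an oblivious adversary moves by at most $\delta$ per round, the term $P$ improves to $\delta^2P$. For full rankings, a variant of DTL is optimal up to logarithms at all temperatures, without knowing the temperature.

## 2 Preliminaries and Problem Formulation

**Notation.** The actions are $[n]=\{1,\dots,n\}$ with $n\ge2$, and $\mathbf 1_a$ is the point mass on $a$. Unless stated otherwise, $c$ and the constants in $O(\cdot)$ are absolute.

### 2.1 Online Learning with Ranking Feedback

In round $t\le T$, the learner chooses a distribution $\pi_t$ on $[n]$, possibly at random. The adversary chooses a hidden vector $u_t\in[-1,1]^n$.

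A list of actions is ranked by the Plackett–Luce model at temperature $\tau>0$. Each entry $a$ of the list receives an independent exponential clock of rate $e^{u_t(a)/\tau}$, and the entries are sorted by increasing clock. As in Liu et al. (2026), there are two kinds of feedback.

- **Full feedback.** The learner sees a ranking of all $n$ actions.
- **Bandit feedback.** A list of $K\ge2$ proposals is drawn independently from $\pi_t$, and the learner sees a ranking of this list.

If repeated proposals are not labeled in the ranking, the learner labels them uniformly at random. We put $\Gamma=\ln n$ for full feedback and $\Gamma=n$ for bandit feedback.

### 2.2 Variation and Learning Regret

The regret is
$$\mathrm{Reg}=\max_{a\in[n]}\sum_{t=1}^T\big(u_t(a)-\langle\pi_t,u_t\rangle\big).$$
Under bandit feedback, replacing $\langle\pi_t,u_t\rangle$ by the average utility of the proposals leaves the expected regret unchanged.

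Let $V_p=\sum_{t=2}^T\|u_t-u_{t-1}\|_\infty^p$, so that $V_1$ is the path length. A sequence is **$(P,\delta)$-bounded** if $V_1\le P$ and $\|u_t-u_{t-1}\|_\infty\le\delta$ for every $t$. We take $0<\delta\le2$ and $0\le P\le\delta T$. The choice $\delta=2$ constrains only the path length.

An *oblivious* adversary fixes the sequence in advance. An *adaptive* adversary may choose $u_t$ using everything that happened before round $t$. We write $\mathcal R^*(P,\delta)$ for the minimax expected regret over oblivious $(P,\delta)$-bounded sequences.

## 3 Duel-and-Tilt Learning

**Representing utilities by comparisons.** Let $\sigma_t(a,b)$ be $+1$ if $a$ is ranked above $b$, $-1$ if it is ranked below, and $0$ if $a=b$. Put
$$x_t(a,b)=\frac{u_t(a)-u_t(b)}{2\tau},\qquad y_t(a,b)=\tanh x_t(a,b).$$

**Proposition 1.** *Given $u_t$, the mean of $\sigma_t(a,b)$ is $y_t(a,b)$. Moreover, $x_t(a,b)=\sum_{j\text{ odd}}y_t(a,b)^j/j$.*

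*Proof.* For $a\ne b$, the clock of $a$ rings first with probability $1/(1+e^{-2x_t(a,b)})$. The series is that of $\operatorname{artanh}$. ∎

This is the usual Bradley–Terry inversion. Xiong et al. (2025, Proposition 1) and Liu et al. (2026) use it to express rewards relative to a fixed reference. Our reference action is drawn from the learner's own distribution.

DTL takes a range parameter $R\ge1$. Let $\rho=\tanh R$, and choose an integer $\ell\ge4$ such that the block length $m=8\ell$ satisfies
$$m\rho^{\ell-3}\le 2^{-13}(1-\rho).\tag{1}$$
Since $1-\rho\ge e^{-2R}$, the smallest such $\ell$ is $e^{O(R)}$.

There are $N=\lfloor T/m\rfloor$ blocks, and leftover rounds are played arbitrarily. Within a block we number the rounds $1,\dots,m$. A base learner runs on the $2n$ experts $\mathcal E=[n]\times\{0,1\}$. The statistics $Z$, $S_i$ and $W_i$ are defined in Sections 3.1 and 3.2.

**Algorithm 1 (DTL).** For each block $k=1,\dots,N$:

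1. Get a distribution $q_k$ on $\mathcal E$ from the base learner. Draw $e_k=(a_k,i_k)\sim q_k$. Independently draw $b_k$ from the action marginal of $q_k$.
2. In each round $t$, toss a fair coin. Set $s_t=S_{i_k}(a_k,b_k)$ if $t=m$ and the coin shows tails, and set $s_t=0$ otherwise. Play
$$\pi_t=\tfrac{1+s_t}{2}\mathbf 1_{a_k}+\tfrac{1-s_t}{2}\mathbf 1_{b_k}.$$
3. Define the rewards $F_k(a,i)=2Z(a,b_k)+W_i(a,b_k)$. Give the base learner all of $F_k$ under full feedback, and only $F_k(e_k)$ under bandit feedback.

### 3.1 Estimating Utility Differences

**Step 1: Recording comparisons.** Under bandit feedback with $a_k\ne b_k$, a round is *recorded* if its coin shows heads and its first two proposals differ. These two proposals then reveal $\sigma_t(a_k,b_k)$. In all other cases, a round is recorded if its coin and a second fair coin both show heads.

The recording indicators $O_t$ are thus independent Bernoulli$(1/4)$ variables. They are independent of $(e_k,b_k)$ and of the clocks. Put $Y_t(a,b)=O_t\sigma_t(a,b)$.

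For the analysis of bandit feedback, we give all $n$ actions a clock in every round. In a recorded round with $a_k\ne b_k$, the first two proposals use the clocks of these two actions. This does not change the law of the observations, and it defines $F_k$ on all of $\mathcal E$.

**Step 2: Inverting the link.** Let $p=\Pr(\mathrm{Bin}(m,1/4)\ge\ell)$, which is at least $1/2$ by Chebyshev's inequality. If fewer than $\ell$ rounds are recorded, set $Z=0$. Otherwise draw a uniformly random ordered tuple $(t_1,\dots,t_\ell)$ of distinct recorded rounds and set
$$Z(a,b)=\frac mp\sum_{j\le\ell,\ j\text{ odd}}\frac1j\prod_{r=1}^jY_{t_r}(a,b).$$
Note that $Z(a,b)=-Z(b,a)$.

In the next two lemmas, fix a pair $(a,b)$ and the utilities of one block, and drop the pair from the notation. Assume that $|x_t|\le R$ and $|x_s-x_t|\le d$ throughout the block. Let $M=\max_t|y_t|$.

**Lemma 1.** *With $c_1=2m/(1-\rho)^2$,*
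$$\Big|\mathbb EZ-\sum_{t=1}^mx_t\Big|\le c_1Md^2+2^{-13}M^4 .$$

**Remark 1.** The first term is due to movement of the utilities. The second comes from truncating the series and is present even for constant utilities. Both contain a factor $M$, which allows the tilt to pay for them.

### 3.2 Tilting Toward the Winner

For $i\in\{0,1\}$, define
$$S_i=\tfrac12Y_1(i+Y_2Y_3),\qquad W_i=2S_iY_m .$$
Then $|S_i|\le1$ and $|F_k|\le H:=5m\ell$. The expected utility gained by the tilt is $\tau\cdot\frac12\mathbb E[S_i]x_m$, and $\tau W_i$ estimates this gain.

**Lemma 2.** *For $i\in\{0,1\}$ and $\alpha\in[0,1]$:*

*(a)* $\ \tfrac12\mathbb E[S_i]\,x_m\ge\mathbb EW_i-d^4$;

*(b)* $\ (1-\alpha)\mathbb EW_0+\alpha\mathbb EW_1\ge\alpha M^2/64+2^{-12}M^4-\alpha d^2-d^4$.

### 3.3 Replacing Poor Actions at Low Temperature

The range $|x_t|\le1/\tau$ makes $m$ exponential in $1/\tau$. Full feedback allows us to avoid this. Take $R=2$ and the smallest $\ell$ that satisfies both (1) and $m\ge128\ln(n^2T)$. Then $m=O(\ln(nT))$. The first block is used only for observation.

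Before block $k\ge2$, let $\hat y(a,b)$ be the average of $\sigma_t(a,b)$ over all rounds of block $k-1$. Form the tournament with $a\to b$ when $\hat y(a,b)>0$, breaking ties arbitrarily. Let $\hat a$ have maximum out-degree, and set
$$\phi_k(a)=\begin{cases}\hat a&\text{if }\hat y(\hat a,a)\ge1/2,\\ a&\text{otherwise.}\end{cases}$$
The algorithm DTL$^+$ runs block $k$ of DTL with each action $a$ replaced by $\phi_k(a)$, both in play and in the statistics.

Let $w_k$ be the maximum of $\|u_s-u_t\|_\infty/\tau$ over rounds $s,t$ in blocks $k-1$ and $k$.

**Lemma 3.** *For an oblivious adversary, the following holds with probability at least $1-1/T$ over block $k-1$. For all actions $a,b$ and all rounds $t$ of block $k$,*
$$|x_t(\phi_k(a),\phi_k(b))|\le1+3w_k,\qquad x_t(a,\phi_k(a))\le\max\{0,w_k-1/3\}.$$

## 4 Theoretical Guarantee

Unless stated otherwise, the base learner is Hedge under full feedback and the $1/2$-Tsallis algorithm under bandit feedback. We use their standard guarantees (Freund and Schapire, 1997; Audibert and Bubeck, 2009; Zimmert and Seldin, 2021). Suppose that $F_k\in[-H,H]^{\mathcal E}$ may depend on the past but is conditionally independent of $e_k$. Then
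$$\max_{e\in\mathcal E}\ \mathbb E\sum_k\big(F_k(e)-F_k(e_k)\big)=O\big(H\sqrt{\Gamma N}\big).\tag{2}$$
For Hedge, the same bound holds for $\max_e\sum_k(F_k(e)-\langle q_k,F_k\rangle)$ on every reward sequence.

In Theorems 1 and 3, DTL uses $R=\max\{1,1/\tau\}$ and the smallest admissible $\ell$. We write $C_\tau$ for a factor $e^{O(R)}$. It is an absolute constant when $\tau\ge1$.

**Theorem 1 (oblivious adversary).** *Under either kind of feedback, DTL satisfies*
$$\mathbb E\,\mathrm{Reg}\le C_\tau\Big(\tau\sqrt{\Gamma T}+\frac{\sqrt{V_2V_4}}{\tau^2}\Big).$$
*For a $(P,\delta)$-bounded sequence, $\sqrt{V_2V_4}\le\delta^2P$.*

**Theorem 2 (every temperature).** *Let $\lambda=\min\{1,\delta/\tau\}$. Under full feedback, on every oblivious $(P,\delta)$-bounded sequence, DTL$^+$ satisfies*
$$\mathbb E\,\mathrm{Reg}=O\big(\ln^4(nT)\big)\cdot\big(1+\tau\sqrt T+\lambda^2P\big).$$
*It does not need to know $\tau$, $P$ or $\delta$.*

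**Theorem 3 (adaptive adversary).** *Suppose that $V_1\le P$ surely. Under full feedback, DTL satisfies*
$$\mathbb E\,\mathrm{Reg}\le C_\tau\big(\tau\sqrt{T\ln n}+P\big).$$
*Under bandit feedback, DTL with the base learner of Appendix E, which is given $P$, satisfies*
$$\mathbb E\,\mathrm{Reg}\le C_\tau\big(\tau\sqrt{nT}+nP\big)\ln^2(nT).$$

**Theorem 4 (lower bounds).** *Let $T\ge\Gamma$ and $\lambda=\min\{1,\delta/\tau\}$. Then $\mathcal R^*(P,\delta)$ is at least $1$, and at least each of the following:*

*(a) $c\min\{T,\tau\sqrt{T\ln n}\}$ under full feedback, and $c\min\{T,\tau\sqrt{nT/K}\}$ under bandit feedback;*

*(b) $cP\max\{\lambda^3,\ \lambda^2/\ln(nT)\}$ under full feedback;*

*(c) $c\lambda^2P$ under bandit feedback with $K=2$, and under full feedback with $n=2$;*

*(d) $c(\tau,\delta,K)\,P$ under bandit feedback, where $c(\tau,\delta,K)>0$ does not depend on $n$.*

**Remark 2.** Taking $\delta=2$ gives the table in Section 1. Theorems 2 and 4, with the trivial bound $2T$, give the rate at every temperature stated in the abstract.

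For pairwise duels at a fixed temperature, the minimax regret is $\Theta(\sqrt{nT}+\delta^2P)$, with no logarithmic gap. In particular, a drift of $T^{-1/6}$ in every round still allows regret of order $\sqrt T$, and no drift of larger order does.

**Proof outline for Theorem 1.** The main step is an inequality for a single block. Let $\mathbb E_k$ denote expectation given the history before block $k$. Define
$$r_k(a)=\sum_{t\in\text{block }k}\big(u_t(a)-\langle\pi_t,u_t\rangle\big),\qquad d_k=\frac1\tau\max_{s,t\in\text{block }k}\|u_s-u_t\|_\infty .$$
For $\alpha\in[0,1]$, write $F_k(a,\alpha)=(1-\alpha)F_k(a,0)+\alpha F_k(a,1)$.

**Lemma 4 (regret decomposition).** *Suppose that the utilities of block $k$ are determined by the history and that all $|x_t(a,b)|\le R$ in the block. Let $c_2=2+64c_1^2$. For every action $a$ and every $\alpha\in(0,1]$,*
$$\frac{\mathbb E_kr_k(a)}\tau\le\underbrace{\mathbb E_k\big[F_k(a,\alpha)-F_k(e_k)\big]}_{\mathrm{Term}_1}+\underbrace{\alpha d_k^2+c_2d_k^4/\alpha}_{\mathrm{Term}_2}.$$

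**Bounding $\mathrm{Term}_1$.** Its sum over blocks is the base learner's regret against a mixture of two experts, so (2) applies.

**Bounding $\mathrm{Term}_2$.** The parameter $\alpha$ appears only in the analysis. We may therefore choose it to suit the utility sequence, which gives the term $\sqrt{V_2V_4}$.

Complete proofs are in Appendices B–F.

## 5 Conclusion

At a fixed temperature, ranking feedback adds a term linear in the path length to the usual experts and bandit rates, and this term is unavoidable. When an oblivious adversary moves in small steps, the term shrinks with the square of the step size.

### Limitations

Our bandit constants are exponential in $1/\tau$ at low temperature, and we do not determine the optimal dependence on $K$. The adaptive bandit bound requires knowing $P$. It exceeds the lower bound by logarithms and by a factor $n$ on the term $P$. The improvement to $\delta^2P$ is proved only for oblivious adversaries. The numerical constants are large and have not been optimized.

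## Appendix A. Related Work

**Ranking feedback.** Liu et al. (2026) is the closest work. The model is theirs, as is the use of indistinguishable utility distributions to prove hardness in it. They also study rankings of time-averaged utilities, which we do not consider. Our construction for full rankings uses the invariance of ranks under a common time change (Kalbfleisch and Prentice, 1973). It is also related to Yellott's (1977) replication of alternatives.

**Dueling bandits.** Reductions from duels to ordinary bandits appear in Ailon et al. (2014) and Saha and Gaillard (2022). Gajane et al. (2015) draw both actions from one distribution, as we do. These adversarial guarantees concern a regret that is linear in the expected comparison feedback, as does the Borda regret of Saha et al. (2021). Here the regret is measured before a nonlinear link is applied. Estimating powers of a mean by products of independent observations is classical (Halmos, 1946).

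**Variation budgets.** The rate $P^{1/3}T^{2/3}$ is optimal for *dynamic* regret with noisy rewards (Besbes et al., 2014). Our results show that competing with a fixed action is much cheaper under ranking feedback.

## Appendix B. Proofs of Lemmas in Section 3

### B.1 Proof of Lemma 1

Condition on at least $\ell$ rounds being recorded. By symmetry, $(t_1,\dots,t_\ell)$ is uniform over all ordered tuples of distinct rounds. It is independent of the clocks, and clocks in different rounds are independent. Hence
$$\mathbb EZ=m\sum_{j\le\ell,\ j\text{ odd}}\frac1j\,\mathbb E\prod_{r\le j}y_{t_r}.$$

Let $\bar y$ be the average of the $y_t$. Since $\tanh$ is $1$-Lipschitz, $|y_t-\bar y|\le d$. For $j\ge3$ and $z_1,\dots,z_j\in\{y_1,\dots,y_m\}$, Taylor's theorem gives
$$\Big|\prod_rz_r-\bar y^j-\bar y^{j-1}\sum_r(z_r-\bar y)\Big|\le\tfrac12j(j-1)M^{j-2}d^2.$$
Apply this once with $z_r=y_{t_r}$, and once with every $z_r$ equal to $y_t$ for a uniformly random $t$. The linear term has mean zero in both cases, so
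$$\Big|\mathbb E\prod_{r\le j}y_{t_r}-\frac1m\sum_ty_t^j\Big|\le j(j-1)M^{j-2}d^2 .$$
For $j=1$ the difference is zero. By Proposition 1 and $M\le\rho$, the total error is at most
$$md^2\sum_{j\ge3}(j-1)M^{j-2}+m\sum_{j>\ell}M^j\le\frac{2mMd^2}{(1-\rho)^2}+\frac{m\rho^{\ell-3}}{1-\rho}M^4 .$$
Condition (1) completes the proof. ∎

### B.2 Proof of Lemma 2

The $Y_t$ are independent with means $y_t/4$. Therefore
$$\mathbb ES_i=\frac{iy_1}8+\frac{y_1y_2y_3}{128},\qquad \mathbb EW_i=\tfrac12\mathbb E[S_i]y_m=\frac{iy_1y_m}{16}+\frac{y_1y_2y_3y_m}{256}.$$

(a) We must show that $\frac12\mathbb E[S_i](x_m-y_m)\ge-d^4$. If the $x_t$ are all nonnegative or all nonpositive, the left side is nonnegative. Otherwise every $|x_t|\le d$. Then $|\mathbb ES_i|\le d$ and $|x_m-\tanh x_m|\le d^3/3$, which suffices.

(b) If $M\ge2d$, all $y_t$ have the same sign and magnitude at least $M/2$. If $M<2d$, a product of $j$ of them is at least $-M^j$. In both cases,
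$$y_1y_m\ge M^2/4-5d^2,\qquad y_1y_2y_3y_m\ge M^4/16-17d^4 .$$
Substituting into the formula for $\mathbb EW_i$ proves the claim. ∎

### B.3 Proof of Lemma 3

By Hoeffding's inequality, every $\hat y(a,b)$ is within $1/8$ of its mean, except with probability $n^2e^{-m/128}\le1/T$. Assume this event and write $w=w_k$.

If $\hat y(a,b)\ge z$, some round $s$ of block $k-1$ has $y_s(a,b)\ge z-1/8$. Hence $x_t(a,b)\ge\operatorname{artanh}(z-1/8)-w$ throughout block $k$. Taking $z=0$, $1/2$ and $-1/2$ gives three facts.

- If $a\to b$, then $x_t(a,b)\ge-0.13-w$.
- If $a$ is replaced, then $x_t(\hat a,a)\ge0.39-w$.
- If $a$ is kept, then $x_t(\hat a,a)\le0.74+w$.

The second fact proves the second claim.

The vertex $\hat a$ reaches every $b$ in at most two steps (Landau, 1953). Otherwise $b$ would beat $\hat a$ and all its out-neighbors, and so have larger out-degree. The first fact therefore gives $x_t(\hat a,b)\ge-0.26-2w$ for all $b$. With the third fact, every $x_t(\hat a,\phi_k(a))$ lies in $[-0.26-2w,\ 0.74+w]$. This interval has length $1+3w$, which proves the first claim. ∎

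## Appendix C. Proof of Theorem 1

### C.1 Proof of Lemma 4

Let $X(a,b)=\sum_tx_t(a,b)$, summed over the block, and let $d=d_k$. By the definition of $\pi_t$,
$$r_k(a)/\tau=X(a,a_k)+X(a,b_k)-s_mx_m(a_k,b_k).$$
The actions $a_k$ and $b_k$ are conditionally independent with the same law. Thus
$$\mathbb E_kr_k(a)/\tau=2\,\mathbb E_kX(a,b_k)-\mathbb E_k[s_mx_m(a_k,b_k)].\tag{3}$$
For the same reason, antisymmetry gives $\mathbb E_kZ(a_k,b_k)=0$. Lemma 2(a) then yields
$$\mathbb E_k[s_mx_m(a_k,b_k)]\ge\mathbb E_kW_{i_k}(a_k,b_k)-d^4=\mathbb E_kF_k(e_k)-d^4.\tag{4}$$

Now fix $b$ and apply Lemmas 1 and 2(b) to the pair $(a,b)$. Since $2c_1Md^2\le\alpha M^2/64+64c_1^2d^4/\alpha$,
$$\begin{aligned}2X(a,b)&\le2\,\mathbb EZ+\alpha M^2/64+2^{-12}M^4+64c_1^2d^4/\alpha\\&\le\mathbb E_k[F_k(a,\alpha)\mid b_k=b]+\alpha d^2+d^4+64c_1^2d^4/\alpha .\end{aligned}$$
Average over $b$, and substitute this bound and (4) into (3). ∎

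### C.2 Summing over blocks

The sequence is fixed, so its best action $a$ is deterministic. Let $D_p=\sum_kd_k^p$.

If $D_2=0$, take $\alpha=1$. Otherwise take $\alpha=\sqrt{D_4/D_2}/(2R)$, which lies in $(0,1]$ because $d_k\le2R$. Given the history, $F_k$ is independent of $e_k$, so (2) applies. Leftover rounds cost at most $2m$. Lemma 4 gives
$$\mathbb E\,\mathrm{Reg}\le2m+O\big(\tau H\sqrt{\Gamma N}\big)+\tau(1+2Rc_2)\sqrt{D_2D_4}.$$

Hölder's inequality gives $D_p\le m^{p-1}V_p/\tau^p$, so $\sqrt{D_2D_4}\le m^2\sqrt{V_2V_4}/\tau^3$. The numbers $m$, $H$ and $c_2$ are $e^{O(R)}$. The term $2m$ is absorbed because $R\tau\ge1$.

Finally, a $(P,\delta)$-bounded sequence has $V_2\le\delta P$ and $V_4\le\delta^3P$. ∎

## Appendix D. Proof of Theorem 2

Let $a$ be the best action, and set $\alpha=\min\{1,2m\delta/\tau\}\le2m\lambda$. We have $w_k\le2m\delta/\tau$ and $\sum_kw_k\le2P/\tau$. For $k\ge2$, we bound
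$$\mathrm{err}_k=\mathbb E_kr_k(a)/\tau-\mathbb E_k\big[F_k(a,\alpha)-F_k(e_k)\big]$$
in three cases.

*The event of Lemma 3 holds and $w_k\le1/3$.* The replaced actions have range at most $R=2$, and $u_t(\phi_k(a))\ge u_t(a)$. The proof of Lemma 4 uses only the means of the pairwise signs, their antisymmetry and their independence across rounds. It therefore applies to the utilities $u_t\circ\phi_k$. Since $d_k\le w_k\le\alpha$, we get $\mathrm{err}_k\le(1+c_2)\alpha^2w_k$.

*The event holds and $w_k>1/3$.* Lemma 3 gives $r_k(a)\le2\tau m(1+4w_k)\le14\tau mw_k$. Also $\alpha>1/3$. Hence
$$\mathrm{err}_k\le14mw_k+2H\le9(14m+6H)\alpha^2w_k .$$

*The event fails.* This has probability at most $1/T$, and $\mathrm{err}_k\le2m/\tau+2H$.

Here $c_2$ and $H$ are $O(m^2)$. The first block and the leftover rounds cost at most $4m$. Summing over blocks and using (2),
$$\mathbb E\,\mathrm{Reg}=O\big(m+\tau m^2\sqrt{N\ln n}+\tau m+m^2\alpha^2P\big).$$
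The theorem follows from $N\ln n\le T$, $\alpha\le2m\lambda$ and $m=O(\ln(nT))$. ∎

## Appendix E. Proof of Theorem 3

We may assume $T\ge\max\{\Gamma,m\}$, since otherwise the bound $\mathrm{Reg}\le2T$ suffices.

### E.1 Freezing the utilities

Let $u_t^\circ$ be the utility vector in the first round of the block containing $t$. It is chosen independently of the fresh draws $(e_k,b_k)$, so we include it in the history before the block.

Write the clocks as $E_{t,a}e^{-u_t(a)/\tau}$, where the $E_{t,a}$ are independent standard exponentials. Use the same variables and the same coins with $u_t^\circ$ in place of $u_t$. This defines *frozen* signs, tilts, rewards $F_k^\circ$ and regrets $r_k^\circ$. Given the history, $F_k^\circ$ is independent of $e_k$.

The sign of a pair $(a,b)$ is a threshold function of $E_{t,a}/E_{t,b}$. Given everything before the clocks of round $t$ are drawn, its true and frozen signs therefore differ with probability
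$$|y_t-y_t^\circ|/2\le\|u_t-u_t^\circ\|_\infty/(2\tau).$$
These bounds sum to at most $\Lambda:=mP/(2\tau)$.

Let $B(a)$ count the rounds in which the two signs of $(a,b_k)$ differ, and let $B_0$ be the same count for $(a_k,b_k)$. An indicator $I$ of conditional mean $z$ satisfies $\mathbb Ee^I\le e^{2z}$. Hence each count $B$ satisfies $\mathbb Ee^B\le e^{2\Lambda}$, and
$$\mathbb EB_0\le\Lambda,\qquad \Pr(B_0>2\Lambda+\ln T)\le1/T,\qquad\mathbb E\max_aB(a)\le2\Lambda+\ln n.\tag{5}$$

Freezing the utilities changes the regret by at most $2mP$. Each changed tilt alters it by at most $2$. Thus
$$\mathrm{Reg}\le\max_a\sum_kr_k^\circ(a)+2mP+2B_0+2m .$$

Apply Lemma 4 to the frozen block, with $d_k=0$ and $\alpha=1$. It shows that
$$r_k^\circ(a)/\tau-F_k^\circ(a,1)+F_k^\circ(e_k)$$
has nonpositive conditional mean. This variable is bounded in absolute value by $2mR+2H$. By the Azuma–Hoeffding bound, the expected maximum over $a$ of its sum is at most $C_\tau\sqrt{N\ln n}$. Consequently,
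$$\mathbb E\,\mathrm{Reg}\le\tau Q+C_\tau\big(\tau\sqrt{T\ln n}+P\big),\qquad Q:=\mathbb E\max_e\sum_k\big(F_k^\circ(e)-F_k^\circ(e_k)\big).\tag{6}$$

### E.2 Full feedback

We have $\mathbb EF_k^\circ(e_k)=\mathbb E\langle q_k,F_k^\circ\rangle$. The true and frozen rewards agree unless a relevant sign differs, so
$$\sum_k|F_k(a,i)-F_k^\circ(a,i)|\le2HB(a),\qquad\mathbb E\sum_k\langle q_k,|F_k-F_k^\circ|\rangle\le2H\Lambda .$$
The pathwise guarantee of Hedge and (5) give $Q=O\big(H(\sqrt{N\ln n}+\Lambda+\ln n)\big)$. Substitute this into (6) and use $\ln n\le\sqrt{T\ln n}$. ∎

### E.3 Bandit feedback

The adversary can now alter a reward after seeing which action was drawn. We use log-barrier mirror descent with two bonuses. One is the bonus of Exp3.P (Auer et al., 2002). The other produces a negative regret term of the kind used by Agarwal et al. (2017) and Lee et al. (2020).

Rescale the rewards to $[0,1]$ by $G=(F+H)/(2H)$, and likewise for $G^\circ$. Let $J=2n$ and
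$$\beta=2\Lambda+\ln T,\qquad\theta=(nN)^{-1/2},\qquad\eta=\big(4+2\beta+\sqrt{N/n}\big)^{-1}.$$
Put $\psi_0(e)=0$ and $\psi_k(e)=\max_{j\le k}1/q_j(e)$. Define
$$h_k(e)=\frac{G_k(e_k)\mathbb 1\{e_k=e\}+\theta}{q_k(e)}+\beta\big(\psi_k(e)-\psi_{k-1}(e)\big).$$
Let $\Omega$ be the set of distributions with all entries at least $1/(JN)$, and let $\mathsf D$ be the Bregman divergence of $-\sum_e\ln q(e)$. Start from the uniform distribution $q_1$ and update
$$q_{k+1}=\arg\max_{q\in\Omega}\ \eta\langle q,h_k\rangle-\mathsf D(q,q_k).$$

**Mirror descent bound.** We have $0\le\eta q_k(e)h_k(e)\le1/2$. For $0\le z\le1/2$,
$$\sup_{r>0}\{z(r-1)-(r-1-\ln r)\}=-\ln(1-z)-z\le z^2.$$
Fix an expert $e$ and let $v=(1-1/N)\mathbf 1_e+q_1/N\in\Omega$. Then $\mathsf D(v,q_1)\le J\ln N$. The three-point inequality gives
$$\sum_k\langle v-q_k,h_k\rangle\le\frac{J\ln N}\eta+\eta\sum_{k,f}\big(q_k(f)h_k(f)\big)^2.\tag{7}$$
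For each expert $f$, the numbers $q_k(f)(\psi_k(f)-\psi_{k-1}(f))=1-\psi_{k-1}(f)/\psi_k(f)$ lie in $[0,1]$. Their sum over $k$ is at most $1+\ln N$. Hence
$$\sum_k\langle q_k,h_k\rangle\le\sum_kG_k(e_k)+JN\theta+\beta J(1+\ln N),\tag{8}$$
$$\sum_{k,f}\big(q_k(f)h_k(f)\big)^2\le3\big(N+JN\theta^2+\beta^2J(1+\ln N)\big).\tag{9}$$

**The bonuses cover the errors.** Let $\hat G_k^\circ(e)=G_k^\circ(e)\mathbb 1\{e_k=e\}/q_k(e)$. Since $\exp(-z)\le1-z+z^2/2$ for $z\ge0$,
$$\mathbb E_k\exp\Big(\theta\big[G_k^\circ(e)-\hat G_k^\circ(e)-\theta/q_k(e)\big]\Big)\le1 .$$
By Markov's inequality and a union bound, with probability at least $1-1/T$, the sum over $k$ of the bracket is at most $\ln(JT)/\theta$ for every $e$.

When $B_0\le\beta$, replacing the frozen rewards by the observed ones changes $\sum_k\hat G_k^\circ(e)$ by at most $\beta\psi_N(e)$. By (5), with probability at least $1-2/T$, we therefore have for all $e$
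$$\sum_kG_k^\circ(e)\le\sum_kh_k(e)+\frac{\ln(JT)}\theta,\qquad\sum_kG_k(e_k)\le\sum_kG_k^\circ(e_k)+\beta .$$

Multiply the first inequality by $1-1/N$, which lowers its left side by at most $1$. Then use $(1-1/N)h_k(e)\le\langle v,h_k\rangle$ and (7)–(9). This gives
$$\max_e\sum_k\big(G_k^\circ(e)-G_k^\circ(e_k)\big)=O\Big(\big(\sqrt{nN}+n+n\beta\big)\ln(nT)\Big).$$
The failure event adds at most $2$ to the expectation. Multiply by $2H$, substitute into (6), and use $n\le\sqrt{nT}$. ∎

## Appendix F. Proof of Theorem 4

Consider the constant sequences with $u(a)=1$ and all other utilities $-1$, for $a\in\{1,2\}$. One of them forces expected regret at least $1$ in the first round. Hence $\mathcal R^*\ge1$.

### F.1 Constant sequences: part (a)

Let $\mathbb P_a$ be the law of the interaction when $u_t=\varepsilon\mathbf 1_a$ for all $t$, and let $\mathbb P_0$ be the law when $u_t=0$. Reveal the clocks of all ranked entries to the learner. For $h=\varepsilon/\tau\le1$, the KL divergence between exponentials of rates $1$ and $e^h$ is at most $h^2$ in either direction.

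Draw $A$ from $\frac1T\sum_t\pi_t$ and put $\bar p=\frac1n\sum_a\mathbb P_a(A=a)$. The regret averaged over $a$ is $\varepsilon T(1-\bar p)$.

Under full feedback, convexity and data processing give $\mathrm{kl}(\bar p,1/n)\le Th^2$, where $\mathrm{kl}$ is the Bernoulli divergence. Since $\mathrm{kl}(3/4,1/n)\ge c\ln n$, we get $\bar p\le3/4$ whenever $h\le h_0:=c'\sqrt{\ln n/T}$, for a small absolute constant $c'$.

Under bandit feedback, $\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le KTh^2$. Pinsker's inequality gives $\bar p\le1/n+h\sqrt{KT/(2n)}$. This is at most $3/4$ whenever $h\le h_0:=\frac14\sqrt{n/(KT)}$.

In both cases take $\varepsilon=\min\{1,\tau h_0\}$. ∎

### F.2 Indistinguishable utility laws

If $P<\delta$, parts (b)–(d) follow from $\mathcal R^*\ge1$. Otherwise let $L=\lfloor P/\delta\rfloor\ge P/(2\delta)$.

**Lemma 5.** *Let $\nu_+$ and $\nu_-$ be laws of a utility vector that induce the same ranking distribution on every list available to the learner. Suppose that $\mathbb E_{\nu_\pm}[u(1)-u(a)]=\pm\mu$ for every $a\ge2$, where $\mu>0$. Draw $u_1,\dots,u_L$ independently from one of the laws and set the later utilities to zero. For one of the two laws, the expected regret is at least $\mu L/2$.*

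*Proof.* The strategy $\pi_t$ is independent of $u_t$ and has the same distribution under both laws. Under $\nu_+$, the expected regret against action 1 is $\mu\sum_{t\le L}\mathbb E[1-\pi_t(1)]$. Under $\nu_-$, the expected regret against action 2 is $\mu\sum_{t\le L}\mathbb E\pi_t(1)$. These two quantities sum to $\mu L$. ∎

If both laws are supported on $[-\delta/2,\delta/2]^n$, every sampled sequence is $(P,\delta)$-bounded. In that case
$$\mathcal R^*\ge\mu P/(4\delta).\tag{10}$$

### F.3 Full rankings: part (b)

**Lemma 6.** *Let $j_1,\dots,j_n$ be positive integers and let $\xi$ be a positive random variable. Independently for each $a$, let the rate of action $a$ be a sum of $j_a$ independent copies of $\xi$. The resulting ranking has the same distribution as under the deterministic rates $j_1,\dots,j_n$.*

*Proof.* Split action $a$ into $j_a$ atoms. Give each atom an independent copy of $\xi$ and an exponential clock of that rate. Given the rates, the minimum clock among the atoms of $a$ is exponential with the required rate.

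Unconditionally, the atom clocks are i.i.d. and continuous. Their order is therefore a uniform permutation, whatever the law of $\xi$. This order determines the ranking of the actions, and the case $\xi\equiv1$ gives the deterministic rates. ∎

Fix integers $j<j'$. Profile I gives $j'$ atoms to action 1 and $j$ atoms to every other action. Profile II exchanges $j$ and $j'$. Each profile has a random and a deterministic version, as in Lemma 6. In each version, the utilities are $\tau$ times the log-rates, shifted by a common constant.

- Let $\nu_+$ be the equal mixture of random I and deterministic II.
- Let $\nu_-$ be the equal mixture of deterministic I and random II.

These laws induce the same ranking distribution. Writing $A_j$ for the average of $j$ copies of $\xi$, they satisfy Lemma 5 with
$$\mu=\tau\gamma/2,\qquad\gamma=\mathbb E\ln A_{j'}-\mathbb E\ln A_j .$$
Put $z=\delta/\tau$. Bound (10) applies whenever the log-rates of each version lie in a fixed interval of length $z$.

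**Case $z\ge2$.** Take $j=1$, $j'=2$ and $\xi$ uniform on $\{1,e^{z/2}\}$. The log-rates span at most $\ln2+z/2\le z$, and $\gamma=\frac12\ln\cosh(z/4)\ge cz$. Thus $\mathcal R^*\ge cP$.

**Case $z<2$.** Let $\xi$ be uniform on $\{1,1+h\}$, where $0<h\le1$. Let $A_j$ be the average of the first $j$ of the $j'$ copies, so that $\mathbb E[A_j\mid A_{j'}]=A_{j'}$. On $[1,2]$, the second derivative of $\ln$ is at most $-1/4$. Expanding $\ln A_j$ around $A_{j'}$ gives
$$\gamma\ge\tfrac18\mathbb E(A_j-A_{j'})^2=\frac{h^2}{32}\Big(\frac1j-\frac1{j'}\Big).\tag{11}$$

*The bound without a logarithm.* Take $h=z/2$, $j=\lceil2/z\rceil$ and $j'=j+1$. The log-rates span at most $1/j+h\le z$, and (11) gives $\gamma\ge cz^4$. By (10), $\mathcal R^*\ge cz^3P$.

*The bound with $z^2$.* We may assume $z^2P>1$, since otherwise $\mathcal R^*\ge1$ suffices. Then $\tau=\delta/z\le2\sqrt{2T}\le3T$. Take
$$h=1,\qquad\kappa=\ln(9nT^3),\qquad j=\lceil8\kappa/z^2\rceil,\qquad j'=j+\lfloor zj/2\rfloor .$$
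We have $j'-j\ge zj/4$ and $j'\le2j$. By (11), $\gamma\ge z/(256j)\ge cz^3/\kappa$.

By Hoeffding's inequality, all averages drawn in the $L$ rounds are within $z/4$ of $3/2$, except with probability $2nTe^{-\kappa}$. On this event the log-rates of each version lie in a fixed interval of length $\ln(j'/j)+z/2\le z$. After centering, the sequence is therefore $(P,\delta)$-bounded.

Outside the event, the learner is still well defined because it sees only rankings. Utility differences never exceed $\tau\ln4$, so this case contributes at most $2nTe^{-\kappa}\cdot T\tau\ln4\le1$ to the expected regret. Lemma 5 gives $\mathcal R^*\ge\mu L/2-1$. Combining this with $\mathcal R^*\ge1$ yields
$$\mathcal R^*\ge\mu L/4\ge cz^2P/\ln(nT).\qquad∎$$

### F.4 Pairwise comparisons: part (c)

Let $h=\delta/(8\tau)$. Let $\xi$ equal $\delta/2$ with probability $\tanh h/(\tanh h+\tanh2h)$, and $-\delta/4$ otherwise. Then $\mathbb E\tanh(\xi/(2\tau))=0$.

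Let $\nu_\pm$ be the law of $\pm\xi\mathbf 1_1$. Under both laws, every pairwise comparison is a fair coin. The double-angle formula gives
$$\mu=\mathbb E\xi=\frac\delta2\cdot\frac{\tanh^2h}{3+\tanh^2h}\ge c\,\delta\lambda^2 .$$
Now apply (10). ∎

### F.5 Any number of proposals: part (d)

Let $u=\xi\mathbf 1_1$ with $|\xi|\le\delta/2$. Each ranking probability on a list of $K$ proposals is a rational function of $e^{\xi/\tau}$. These functions belong to a finite family that does not depend on $n$. Let $\mathcal V$ be the span of this family, its reflections under $\xi\mapsto-\xi$, and the constants.

The function $\xi\mapsto\xi$ is not in $\mathcal V$, because the logarithm is not rational on any interval. Since $\mathcal V$ is finite-dimensional, some finitely supported signed measure annihilates $\mathcal V$ but not this function. Its positive and negative parts have equal mass. Normalizing them gives laws $\omega$ and $\omega'$ that agree on $\mathcal V$ and have different means. Label them so that $\omega$ has the larger mean.

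Under $\nu_+$, draw $\xi$ from the equal mixture of $\omega$ and the reflection of $\omega'$. Under $\nu_-$, exchange the roles of $\omega$ and $\omega'$. The two laws induce the same feedback. Their means are $\pm\mu$ for some $\mu=\mu(\tau,\delta,K)>0$, so (10) completes the proof. ∎
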